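\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\prob}{\textsc{Offline-Time-$k$-Server}}

\begin{document}
\title{On the Polynomial Boundary of the Offline\\ Time-Optimal $k$-Server Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the offline time-optimal $k$-server problem, $k$ resources serve a known request sequence, and each step lasts as long as its longest movement. Lomachenko solved the problem in polynomial time on unweighted graphs of radius one and asked for larger tractable classes. We show that, for every fixed radius $r$, an input of size $n$ can be solved in time $n^{2r+o(1)}$ on unweighted graphs and in time $O(n^{2r-1+2/(2r+1)}\log n)$ on unweighted trees. Our main result is a nearly matching conditional lower bound. For any fixed $r\ge4$, time $O(n^{2r-1-\varepsilon})$ on unweighted trees of radius $r$ would improve polynomially on exhaustive search for $(2r-1)$-Orthogonal Vectors. We also prove that the problem on unweighted trees is XNLP-complete when parameterized by the radius. Unless $\mathrm P=\mathrm{NP}$, the tractable hereditary classes of unweighted graphs are exactly those that exclude some path.
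\end{abstract}

\section{Introduction}

Suppose that identical mobile resources must visit prescribed points of a network in a prescribed order. They travel simultaneously, so a stage takes the time of its longest trip, and the goal is to finish as early as possible. This is the offline time-optimal $k$-server problem. Its online version was studied by Koutsoupias and Taylor~\cite{kt} and by Frei et al.~\cite{frei}. If the distances traveled are added instead, the offline problem reduces to minimum-cost flow~\cite{chrobak}.

Lomachenko~\cite{lom} proved that the time-optimal problem is strongly NP-complete on weighted paths. He also gave a polynomial algorithm for unweighted graphs with a universal vertex, that is, of radius one, and asked how far this positive result extends. Later work has added negative results. As reported in~\cite{feldman}, strong NP-completeness holds on unweighted paths and on weighted trees of height three~\cite{lom2}. Feldman~\cite{feldman} excluded a polynomial algorithm on weighted stars under the Stearns--Hunt hypothesis. These results use edge weights or unbounded radius, and they leave unweighted graphs of small radius undecided.

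Here we locate the boundary for unweighted graphs. Every fixed radius $r$ is tractable, with exponent at most $2r+o(1)$ on graphs and essentially $2r-1+\frac{2}{2r+1}$ on trees (Theorem~\ref{thm:alg}). The main result is that little room remains. For $r\ge4$, Orthogonal Vectors with $2r-1$ lists reduces to trees of radius $r$, with size linear in the length of the lists (Theorem~\ref{thm:ov}). Thus, if exhaustive search is essentially optimal for Orthogonal Vectors, the best exponent on trees is determined up to $\frac{2}{2r+1}$.

Weaker assumptions already force the exponent to grow. On trees the problem is XNLP-complete in the radius, and hence W[$t$]-hard for every $t$ (Theorem~\ref{thm:xnlp} and Corollary~\ref{cor:xnlp}). Under the Stearns--Hunt hypothesis, time $2^{r^{O(1)}}n^{r^{1-\delta}}$ is impossible for every $\delta>0$. In view of~\cite{mit}, we assume neither the Exponential Time Hypothesis nor its strong form.

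Our starting point is the classical fact that the fleet needed for a fixed timetable is given by a chain decomposition~\cite{df,dilworth}. The reduction from satisfiability to Orthogonal Vectors is due to Williams~\cite{williams}; see also~\cite{pw}. Our clock is built from two-point gadgets as in~\cite{lom}, and large groups of requests are also used to force timing in~\cite{feldman}. The new step is to make each unit of time choose a vector, and to compare all these choices through antichains that cross the whole tree.

\section{Model}

Let $G=(X,E)$ be a connected unweighted graph with shortest-path metric $d$. A configuration is a map $C\colon[k]\to X$. We are given $C_0$ and requests $x_1,\ldots,x_N\in X$. A schedule is a sequence $C_1,\ldots,C_N$ in which $C_j$ occupies $x_j$. Its duration is
\[
\sum_{j=1}^N\max_{i\in[k]}d\bigl(C_{j-1}(i),C_j(i)\bigr).
\]
The problem \prob{} asks for a schedule of duration at most a given integer $L$. It belongs to NP. We put $n:=|X|+|E|+N+k$ and measure time on a word RAM.

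A \emph{timing} is a sequence of integers $0\le\tau_1\le\dots\le\tau_N$. It defines $k$ \emph{initial events} $(C_0(i),0)$ and $N$ \emph{request events} $(x_j,\tau_j)$. Events $(x,\tau)$ and $(x',\tau')$ \emph{conflict} if $|\tau-\tau'|<d(x,x')$. In addition, any two initial events conflict. The \emph{width} of a family of events is the largest size of a pairwise conflicting subfamily.

\begin{lemma}\label{lem:width}
There is a schedule of duration at most $L$ if and only if some timing with $\tau_N\le L$ has width at most $k$.
\end{lemma}

\begin{proof}
Given a schedule, let $\tau_j$ be the duration of its first $j$ steps. Assign each event to a resource that realizes it. Events of one resource do not conflict, so the width is at most $k$.

Conversely, list the initial events and then the request events in order. Write $\xi\prec\xi'$ if $\xi$ is listed before $\xi'$ and they do not conflict. By the triangle inequality this is a partial order. By Dilworth's theorem~\cite{dilworth}, the events split into at most $k$ chains. Each chain then starts with its own initial event. Let each resource follow its chain along shortest paths at unit speed, waiting when it is early. At integer times all resources are at vertices. Taking their positions at time $\tau_j$ as $C_j$ gives duration at most $\tau_N$.
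\end{proof}

\section{Hardness on Trees of Small Radius}

\subsection{Plans and the Clock}

We first pass to an intermediate problem. A \emph{plan} consists of a tree $S$ with root $o$ and finitely many \emph{jobs}, each located at a vertex of $S$. A job either is \emph{fixed}, with a prescribed \emph{instant} in $\mathbb Z+\frac12$, or belongs to one of the linearly ordered \emph{blocks} $B_t$, $t\in\mathbb Z$. A \emph{cut} divides each block into a prefix and a suffix. The prefix of $B_t$ receives instant $t-\frac12$, and the suffix receives instant $t+\frac12$.

A \emph{height function} is a map $\varphi\colon V(S)\to\mathbb Z$ whose values at adjacent vertices differ by at most $1$. It \emph{counts} a job at $v$ with instant $\theta$ if $|\theta-\varphi(v)|=\frac12$. Its \emph{load} is the number of jobs it counts. Moving a job of $B_t$ at $v$ from the suffix to the prefix changes the load by
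\begin{equation}\label{eq:move}
+1\ \text{ if }\varphi(v)=t-1,\qquad -1\ \text{ if }\varphi(v)=t+1,\qquad 0\ \text{ otherwise.}
\end{equation}
Finally, the plan specifies integer \emph{checkpoints} $s$, any two at least $3$ apart, with integer \emph{quotas} $\lambda_s\ge0$. A cut is \emph{good} if, for every checkpoint $s$, every height function with $\varphi(o)=s$ has load at most $\lambda_s$.

\begin{lemma}\label{lem:clock}
Let $r\ge2$, and let $S$ have depth at most $r-1$. Suppose that $Z$ bounds the number of vertices, the number of jobs and the quotas. Suppose that the integer $T$ bounds the absolute values of the checkpoints, the fixed instants and the indices of nonempty blocks. Then one can construct an instance of \prob{} of size $O((T+r)^2Z)$, on a tree of radius at most $r$, that is positive if and only if the plan has a good cut.
\end{lemma}

\begin{proof}
For each checkpoint $s$, add at $o$ exactly $Z$ fixed jobs with instant $s-\frac12$ and $2Z-\lambda_s$ fixed jobs with instant $s+\frac12$. Put $K:=3Z$. A height function with $\varphi(o)=s$ counts $K-\lambda_s$ added jobs. If $\varphi(o)$ is not a checkpoint, it counts at most $2Z$ of them. Hence, with the added jobs, a good cut has all loads at most $K$. For any other cut, some $\varphi$ with $|\varphi(o)|\le T$ has load greater than $K$.

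Put $L:=2T+r+1$ and $M:=2LK$. For the rest of the proof, add $T+r+\frac12$ to all instants and heights, so that instants become integers in $[r,L]$. For each job, attach a new leaf to its vertex. Also attach $M$ paths $o,y_j,z_j$ to the root. Place $K$ resources at $o$ and one at each $z_j$, so $k=K+M$.

For $1\le t\le L$, \emph{marker} $t$ is the list $y_1,\ldots,y_M$ if $t$ is odd, and $z_1,\ldots,z_M$ if $t$ is even. The request sequence consists of the markers in order, with the following insertions. The leaves of the fixed jobs with instant $t$ go between the two middle requests of marker $t$. The leaves of the block with possible instants $t$ and $t+1$ go, in order, between markers $t$ and $t+1$. The threshold is $L$.

Suppose that a good cut exists. Give marker $t$ time $t$, and give each job its instant. This is a timing. Consider pairwise conflicting job events, with vertices $v_i\in V(S)$ and instants $\theta_i$. They satisfy $|\theta_i-\theta_j|\le d(v_i,v_j)+1$. Therefore
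\[
\varphi(v):=\min_i\bigl(\theta_i+\tfrac12+d(v,v_i)\bigr)
\]
is a height function that counts all of them, and there are at most $K$. No job event conflicts with an initial event at $o$, since all instants are at least $r$. The events at $y_j$ and $z_j$ do not conflict with each other. Thus the width is at most $K+M$, and Lemma~\ref{lem:width} applies.

Conversely, take a timing of width at most $k$ with $\tau_N\le L$. The first request $y_1$ is initially unoccupied, so all request times lie in $[1,L]$. Requests with a common time are consecutive and contain at most $k$ distinct points. Any $k+1\le2M$ consecutive marker requests are distinct. Hence each time carries at most $k$ marker requests.

Consider either middle request of marker $t$. The marker requests up to and including it number at least $(t-1)M+LK>(t-1)k$. Those from it onward number at least $(L-t)M+LK>(L-t)k$. Its time is therefore exactly $t$. It follows that fixed jobs are served at their instants, that the times of the block jobs define a cut, and that all of marker $t$ is served within $[t-1,t+1]$.

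If this cut is not good, take $\varphi$ as in the first paragraph, and let $t\in[1,L]$ be the even number among $\varphi(o)\pm\frac12$. The $M$ events of marker $t$ have times within $\frac32$ of $\varphi(o)$, and their points are at mutual distance $4$. A counted job at $v$ has time within $d(o,v)+\frac12$ of $\varphi(o)$, and its leaf is at distance $d(o,v)+3$ from every $z_j$. Two counted jobs at $v,v'$ have times at most $d(v,v')+1$ apart, and their leaves are at distance $d(v,v')+2$. We have found more than $K+M$ pairwise conflicting events, a contradiction.
\end{proof}

\subsection{Construction}\label{sec:gadget}

An instance of \textsc{$h$-Orthogonal Vectors} consists of $h$ lists of binary vectors of dimension $D$. We index the lists by $t\in I$ and the vectors of a list by $i\in\{0,\ldots,q\}$, where $q\ge1$. Let $U_t(i,c)$ be coordinate $c$ of vector $i$ in list $t$. The question is whether some choice $(i_t)_{t\in I}$ is \emph{orthogonal}, meaning that
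\[
\sum_{t\in I}U_t(i_t,c)\le h-1\qquad\text{for all }c\in[D].
\]
We may assume that all vectors of one list have equally many ones. To achieve this, append for each $t$ another $D$ coordinates, which hold the complementary vector in list $t$ and zeros in all other lists. The dimension grows by a factor of $h+1$.

Fix $\rho\ge3$. We define two versions of a gadget. The \emph{inner} gadget has $I=\{-\rho+1,\ldots,\rho-1\}$, and the \emph{full} gadget has $I=\{-\rho,\ldots,\rho\}$.

\paragraph{Tree.}
The \emph{axis} is a path $a_{-\rho},\ldots,a_\rho$ with root $o=a_0$. For each coordinate $c$, the \emph{lane} of $c$ is a path $v_{c,-\rho+1},\ldots,v_{c,\rho-1}$ whose midpoint $v_{c,0}$ is adjacent to $o$. The depth is $\rho$. For $J\subseteq[D]$, the \emph{standard} height function $\varphi_J$ is
\[
\varphi_J(a_e)=e,\qquad
\varphi_J(v_{c,e})=\begin{cases}e-1,&c\in J,\\ e+1,&c\notin J.\end{cases}
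\]

\paragraph{Blocks.}
There is a block $B_t$ for each $t\in I$. The full gadget also has blocks $B_{-\rho-1}$ and $B_{\rho+1}$. Each block is a concatenation of $q$ \emph{segments}. For segment $i\in[q]$ of $B_t$, put
\[
p_c:=2-U_t(i,c)+U_t(i-1,c)\quad\text{if }t\in I,\qquad p_c:=2\quad\text{if }|t|=\rho+1.
\]
Then $p_c\ge1$ and $\sum_cp_c=2D$. Let $t^*:=t+2$ for $t\le0$ and $t^*:=t-2$ for $t>0$. Since $\rho\ge3$, the vertex $v_{c,t^*}$ exists.

If $|t|\le\rho-1$, the segment has three consecutive parts:
\begin{itemize}
\item[(a)] $3D$ jobs at $a_{t-1}$;
\item[(b)] for each $c$, one job at $v_{c,t}$ and $p_c$ jobs at $v_{c,t^*}$;
\item[(c)] jobs at $a_{t+1}$, namely $2D$ if $t\le0$ and $4D$ if $t>0$.
\end{itemize}
If $|t|\ge\rho$, the segment contains $p_c$ jobs at $v_{c,t^*}$ for each $c$, and one \emph{link} job. For $t<0$, the link comes first and lies at $a_{t+2\rho}$. For $t>0$, it comes last and lies at $a_{t-2\rho}$.

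The \emph{cut of a choice} $(i_t)$ puts the first $i_t$ segments of $B_t$ into the prefix, for each $t\in I$. In the full gadget, it also puts the first $q-i_{\pm\rho}$ segments of $B_{\pm(\rho+1)}$ into the prefix.

By~\eqref{eq:move}, moving a whole segment of $B_t$ into the prefix changes the load of $\varphi_J$ as follows, where $P:=\sum_{c\in J}p_c$:
\[
\begin{array}{ll}
t\le-\rho: & -P,\\
-\rho<t\le0: & 3D+(2|J|-D)-P-2D=2|J|-P,\\
0<t<\rho: & 3D+(2|J|-D)+(2D-P)-4D=2|J|-P,\\
t\ge\rho: & 2D-P.
\end{array}
\]
For $|t|=\rho+1$ we have $P=2|J|$. Raising $i_{\pm\rho}$ by one also removes a segment from the prefix of $B_{\pm(\rho+1)}$. Hence, for every $t\in I$, raising $i_t$ from $i-1$ to $i$ changes the load of $\varphi_J$ by
\[
2|J|-P=\sum_{c\in J}\bigl(U_t(i,c)-U_t(i-1,c)\bigr).
\]
Let $W$ be the number of block jobs. At the cut of the all-zero choice, the contribution of lane $c$ depends only on whether $c\in J$. So there are integers $A$ and $\kappa_c$, with $|\kappa_c|\le W+h$, such that at the cut of any choice $\varphi_J$ counts exactly
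\[
A+\sum_{c\in J}\Bigl(\kappa_c+\sum_{t\in I}U_t(i_t,c)\Bigr)
\]
block jobs. Choose $\alpha_c,\beta_c\ge0$, one of them zero, with $\alpha_c-\beta_c=1-h-\kappa_c$.

\paragraph{Fixed jobs.}
Add the following groups, the last two rows for every $c$:
\[
\begin{array}{l|ccc|ccc}
 &\text{vertex}&\text{instant}&\text{jobs}&\text{vertex}&\text{instant}&\text{jobs}\\ \hline
\text{axis}&a_{-\rho}&-\rho-\frac12&W&a_\rho&\rho+\frac12&W\\[2pt]
\text{heavy}&v_{c,-\rho+1}&-\rho-\frac12&2W+\alpha_c&v_{c,\rho-1}&\rho+\frac12&2W+\beta_c\\[2pt]
\text{light}&v_{c,-\rho+1}&-\rho+\frac32&W&v_{c,\rho-1}&\rho-\frac32&W
\end{array}
\]
The function $\varphi_J$ counts both axis groups. For $c\in J$ it counts the left heavy and right light groups of lane $c$. For $c\notin J$ it counts the right heavy and left light groups. Put $\lambda:=A+2W+\sum_c(3W+\beta_c)$. At the cut of a choice,
\begin{equation}\label{eq:load}
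\operatorname{load}(\varphi_J)=\lambda+\sum_{c\in J}\Bigl(\sum_{t\in I}U_t(i_t,c)-h+1\Bigr).
\end{equation}
Thus the largest standard load is at least $\lambda$, with equality exactly when the choice is orthogonal.

\subsection{Correctness of the Reduction}

\begin{lemma}\label{lem:standard}
For every cut of either gadget, the largest load of a height function with $\varphi(o)=0$ is attained by a standard function.
\end{lemma}

\begin{proof}
Once $\varphi(o)=0$, all heights lie in $[-\rho,\rho]$, and the axis and the lanes can be changed independently. There are only $W$ block jobs. It therefore suffices to show that a nonstandard axis or lane can be made standard while gaining at least $W$ fixed jobs.

Both axis groups are counted only if $\varphi(a_{\pm\rho})=\pm\rho$, which forces the standard axis. Now consider lane $c$. If its left heavy group is counted, the left end has height $-\rho$, so the right end has height at most $\rho-2$. The only other group that can then be counted is the right light one. This requires height exactly $\rho-2$, which forces $\varphi(v_{c,e})=e-1$ for all $e$. A nonstandard lane of this kind therefore counts $2W+\alpha_c$ fixed jobs, against $3W+\alpha_c$ for a standard one. The right heavy group is symmetric. If neither heavy group is counted, the lane counts at most $2W$ fixed jobs.
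\end{proof}

\begin{lemma}\label{lem:round}
Suppose that a cut splits a segment of $B_t$, where $|t|\le\rho-1$. If the prefix contains no job of part \textup{(c)} of this segment, moving the cut back to the start of the segment increases no standard load. If the suffix contains no job of its parts \textup{(a)} and \textup{(b)}, the same holds for moving the cut forward to its end.
\end{lemma}

\begin{proof}
By~\eqref{eq:move}, each job of (a) raises a standard load by one when it enters the prefix, and each job of (c) lowers it by one. Each job of (b) changes it by at most one. Parts (a) and (b) both have $3D$ jobs. So every initial piece of (a) followed by (b) has a nonnegative effect, and every final piece of (c) has a nonpositive effect.
\end{proof}

We turn the full gadget into a plan. Give checkpoint $0$ the quota $\lambda$. Two further checkpoints $\pm(2\rho+1)$ will tie the outermost blocks to their neighbors.

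If $\varphi(o)=-2\rho-1$, then
\[
\varphi(v)\le\varphi^-(v):=-2\rho-1+d(o,v)\le-\rho-1.
\]
Only the following jobs can be counted by such a function, and $\varphi^-$ counts all of them:
\begin{itemize}
\item the fixed jobs with instant $-\rho-\frac12$ and the lane jobs of $B_{-\rho-1}$, all of which have depth $\rho$;
\item the links in the prefixes of $B_{-\rho-1}$ and $B_{-\rho}$, since $\varphi^-(a_{t+2\rho})=t-1$.
\end{itemize}
The lane jobs of $B_{-\rho}$ have depth $\rho-1$ and are out of reach. The number of jobs in the first item is independent of the cut. Let the quota at $-2\rho-1$ be this number plus $q$. This checkpoint then says exactly that
\begin{equation}\label{eq:left}
\text{the prefixes of $B_{-\rho-1}$ and $B_{-\rho}$ contain at most $q$ links in total.}
\end{equation}
Symmetrically, using $\varphi^+(v):=2\rho+1-d(o,v)$, choose the quota at $2\rho+1$ to say that
\begin{equation}\label{eq:right}
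\text{the suffixes of $B_{\rho}$ and $B_{\rho+1}$ contain at most $q$ links in total.}
\end{equation}

\begin{lemma}\label{lem:full}
This plan has a good cut if and only if an orthogonal choice exists.
\end{lemma}

\begin{proof}
The cut of an orthogonal choice satisfies~\eqref{eq:left} and~\eqref{eq:right} with equality. It meets the quota at $0$ by~\eqref{eq:load} and Lemma~\ref{lem:standard}.

Conversely, start with a good cut. All its standard loads are at most $\lambda$, and we modify it without increasing any of them. For $|t|\le\rho-1$, move the cut to a segment boundary by Lemma~\ref{lem:round}. For $|t|\ge\rho$, let $i_t$ be the number of links in the prefix of $B_t$.

For $t\le-\rho$, the prefix lies within the first $i_t$ segments, and enlarging it increases no standard load. By~\eqref{eq:left}, $i_{-\rho-1}\le q-i_{-\rho}$. Enlarge the prefixes of $B_{-\rho}$ and $B_{-\rho-1}$ to $i_{-\rho}$ and $q-i_{-\rho}$ whole segments.

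For $t\ge\rho$, the prefix contains the first $i_t$ segments, and shrinking it increases no standard load. By~\eqref{eq:right}, $i_{\rho+1}\ge q-i_\rho$. Shrink the prefixes of $B_\rho$ and $B_{\rho+1}$ to $i_\rho$ and $q-i_\rho$ whole segments.

The result is the cut of a choice, and this choice is orthogonal by~\eqref{eq:load}.
\end{proof}

We use the Stearns--Hunt hypothesis~\cite{sh} in the form stated in~\cite{feldman}: for no $\eta>0$ can 3-SAT with $\nu$ variables be solved deterministically in time $2^{O(\nu^{1-\eta})}$ times a polynomial in the input length.

\begin{theorem}\label{thm:ov}
For $r\ge4$, \textsc{$(2r-1)$-Orthogonal Vectors} with lists of length $q+1$ and dimension $D$ reduces in time $q(rD)^{O(1)}$ to an instance of \prob{} of size $O(r^5qD^2)$ on an unweighted tree of radius at most $r$. This has the following consequences for such trees.
\begin{enumerate}
\item[(i)] An $O(n^{2r-1-\varepsilon})$-time algorithm, for any fixed $r\ge4$ and $0<\varepsilon<1$, would solve \textsc{$(2r-1)$-Orthogonal Vectors} in time $q^{2r-1-\varepsilon}D^{O(1)}$. It would also solve CNF-SAT with $\nu$ variables and $m$ clauses of unrestricted width in time $2^{(1-\varepsilon/(2r-1))\nu}(m\nu)^{O(1)}$.
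\item[(ii)] Under the Stearns--Hunt hypothesis, no deterministic algorithm runs in time $O(2^{r^c}n^{r^{1-\delta}})$ for constants $c\ge1$ and $0<\delta<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the full gadget with $\rho=r-1$, which has $2r-1$ lists. After equalizing the numbers of ones, the dimension is $O(rD)$. Thus $W=O(r^2qD)$, and there are $O(r^3qD^2)$ jobs. Lemmas~\ref{lem:full} and~\ref{lem:clock}, with $T=2\rho+1$, give the reduction and the first claim of (i).

Given a CNF formula, divide its variables into $2r-1$ nearly equal groups~\cite{williams}. Each assignment to a group gives a vector with a $1$ for every clause that it does not satisfy. Orthogonal choices are exactly the satisfying assignments, and $q\le2^{\lceil\nu/(2r-1)\rceil}$. This proves (i).

For (ii), take a 3-CNF formula with $O(\nu^3)$ clauses, and put $\gamma:=1/(2c)$ and $r:=\lceil\nu^\gamma\rceil$. Then $\log n=O(\nu/r+\log\nu)$. The logarithm of the running time would be $O(\nu^{1-\gamma\delta}+\sqrt\nu\log\nu)$, contrary to the hypothesis.
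\end{proof}

\subsection{Chaining the Gadgets}

The class XNLP consists of the problems with a parameter $g$ that can be solved nondeterministically in time $f(g)n^{O(1)}$ and space $f(g)\log n$. Hardness is defined by parameterized logspace reductions and implies W[$t$]-hardness for every $t$~\cite{bgns}.

In \textsc{Chained Multicolored Clique}, the vertices of a graph are divided into layers $1,\ldots,\Lambda$ and colored with $g$ colors. One must choose a vertex of each color in each layer, so that the chosen vertices of any two consecutive layers form a clique. This problem is XNLP-complete with parameter $g$~\cite{bgns}.

\begin{theorem}\label{thm:xnlp}
\prob{} on unweighted trees is XNLP-hard when parameterized by the radius.
\end{theorem}

\begin{proof}
We may assume that $g,\Lambda\ge2$ and that every color occurs in every layer. List the vertices of color $\gamma$ in layer $j$ as list number $(j-1)g+\gamma$. Add a dummy list number $0$, and pad all lists by repetition to a common length $q+1\ge2$.

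For $1\le j<\Lambda$, put $s_j:=jg$. We express the condition on layers $j$ and $j+1$ as orthogonality on lists $s_j-g,\ldots,s_j+g$. Use one coordinate for each nonadjacent pair $w,w'$ from different lists of these two layers. Its entry is $0$ on the vertices other than $w,w'$ in those two lists, and $1$ everywhere else. It consists only of ones exactly when both $w$ and $w'$ are chosen. Add a zero coordinate so that the dimension is positive.

Build the inner gadget for this instance with $\rho=g+1$, and shift its instants, block indices and heights by $s_j$. Denote its root by $o_j$, its value $\lambda$ by $\lambda^{(j)}$, and its number of jobs by $Z_j$. At $o_j$, add $Z_j$ fixed jobs at each of the instants $s_j\pm\frac12$. A height function with $\varphi(o_j)\ne s_j$ counts at most $2Z_j$ jobs of the enlarged gadget. By Lemma~\ref{lem:standard}, for every cut the largest load of this gadget is $2Z_j$ plus its largest standard load, and it is attained with $\varphi(o_j)=s_j$.

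Merge blocks with the same index segment by segment. Within a segment, put all parts (a) first, then all parts (b), then all parts (c). Lemma~\ref{lem:round} then applies to all gadgets at once. Every cut can therefore be turned into the cut of a global choice without increasing any standard load.

Let $Q:=4\rho+3$, and take as checkpoints the multiples of $Q$ in $[0,\Lambda g]$. Join $o_j$ to a new root $o$ by a path of length $\ell_j\in[Q,2Q)$, chosen so that no multiple $s$ of $Q$ satisfies
\[
\ell_j<|s-s_j|\le\ell_j+2\rho+1.
\]
This excludes at most $4\rho+2$ residues of $\ell_j$, so a choice exists. Call gadget $j$ \emph{near} a checkpoint $s$ if $|s-s_j|\le\ell_j$. Every gadget is near some checkpoint.

Fix $\varphi(o)=s$. All gadgets near $s$ can attain their largest loads simultaneously. In any other gadget, all heights are at least $\rho+2$ away from $s_j$, while all instants are within $\rho+\frac12$ of $s_j$. Such a gadget contributes nothing. Give $s$ the quota $\sum(2Z_j+\lambda^{(j)})$, summed over the gadgets near $s$.

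Rounding a good cut thus gives a good cut of a global choice. At the cut of a choice, each gadget has largest standard load at least $\lambda^{(j)}$, with equality exactly when its clique condition holds. Hence a good cut exists if and only if the given instance is positive.

Lemma~\ref{lem:clock} produces a tree of radius at most $2Q+\rho=O(g)$. All multiplicities are polynomially bounded sums and differences of counts read from the input, so the reduction runs in logarithmic space.
\end{proof}

\section{A Polynomial Case: Networks of Bounded Diameter}

Now let $G$ have diameter at most $\Delta$, where $\Delta\ge2$. Describe a timing by the numbers $b_t$ of requests served by time $t$, with $b_t=0$ for $t<0$. \emph{Window} $t$ consists of the events with times $t-\Delta+1,\ldots,t$. It is determined by $t$ and $b_{t-\Delta},\ldots,b_t$. Events at least $\Delta$ apart in time do not conflict, so every pairwise conflicting family lies in one window.

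Call a nondecreasing sequence $b_0,\ldots,b_t$ in $\{0,\ldots,N\}$ \emph{valid} if windows $0,\ldots,t$ have width at most $k$. Let $m_t$ be the largest last term of such a sequence, with $m_t=0$ for $t<0$. Repeating the last term preserves validity, so $m_t$ is nondecreasing. By Lemma~\ref{lem:width}, the optimum is the least $t\ge0$ with $m_t=N$. It is at most $\Delta N$.

A valid sequence is \emph{prompt} if $b_u\ge m_{u-\Delta+1}$ for all its indices $u$.

\begin{lemma}\label{lem:prompt}
For every $t\ge0$, some prompt sequence has $b_t=m_t$.
\end{lemma}

\begin{proof}
Use induction on $t$, and take a valid sequence with $b_t=m_t$. If it is not prompt, let $u$ be the last index with $b_u<m_s$, where $s:=u-\Delta+1$. Then $0\le s<u<t$. Replace $b_0,\ldots,b_s$ by a prompt sequence ending in $m_s$. Set $b_{s+1},\ldots,b_u$ equal to $m_s$, and replace each later $b_v$ by $\max(b_v,m_s)$.

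The events after time $u$ now form a subfamily of the old ones. All other events have time at most $s$, and hence are at least $\Delta$ earlier. The new sequence is therefore valid. It is prompt by construction and still ends in $m_t$.
\end{proof}

When computing a width, we merge repeated request events and delete request events that coincide with initial ones. This does not change the width.

\begin{lemma}\label{lem:oracle}
Fix $\Delta$. The width of a window can be computed in time $n^{1+o(1)}$. On a tree, after $O(n)$ preprocessing, it can be maintained in constant time per insertion or deletion of an event.
\end{lemma}

\begin{proof}
After merging, $\xi\prec\xi'$ implies that $\xi$ is strictly earlier than $\xi'$. By Fulkerson's theorem~\cite{fulkerson}, the width is the number of events minus the size of a maximum matching in the bipartite graph of pairs $\xi\prec\xi'$. We compute this size as a flow. For each vertex $x$ and each time $\tau$ of the window, create nodes $(x,\tau)^-$ and $(x,\tau)^+$. Add uncapacitated arcs
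\[
(x,\tau)^-\to(x,\tau)^+,\qquad (x,\tau)^+\to(y,\tau+1)^-\quad\text{for }d(x,y)\le1.
\]
Each event $(x,\tau)$ gives a unit arc from the source to $(x,\tau)^+$. Each request event gives a unit arc from $(x,\tau)^-$ to the sink. The network has $O(n)$ arcs, so a maximum flow can be found deterministically in time $n^{1+o(1)}$~\cite{flow}.

For a tree, let $w(v,\theta)$ be the number of merged events at $(v,\theta)$, which is zero for nonintegral $\theta$. The width is the maximum of $\sum_vw(v,F(v))$ over real functions $F$ with $|F(u)-F(v)|<1$ on all edges. Indeed, the events selected by such an $F$ conflict pairwise. Conversely, a conflicting family $(v_i,\theta_i)$ defines a partial function with a Lipschitz constant $\eta<1$, which extends by $F(v):=\min_i(\theta_i+\eta\, d(v,v_i))$. We may truncate $F$ to the time range of the window.

Root the tree anywhere. For $\theta$ and $\theta'$ in this range, define
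\begin{equation}\label{eq:tree}
f_v(\theta):=w(v,\theta)+\sum_{u\text{ child of }v}\ \max_{|\theta'-\theta|<1}f_u(\theta').
\end{equation}
The width is the maximum of $f$ at the root. By induction, $f_v$ is constant on each open interval between consecutive integers, so it is described by $2\Delta-1$ numbers. Store these numbers, the sums in~\eqref{eq:tree}, and the multiplicities of events. An update changes them only on one path to the root, which has at most $\Delta$ edges.
\end{proof}

\begin{theorem}\label{thm:alg}
For fixed $\Delta\ge2$, the optimum can be computed in time $n^{\Delta+o(1)}$ on unweighted graphs of diameter at most $\Delta$, and in time $O(n^{\Delta-1+2/(\Delta+1)}\log n)$ on unweighted trees of diameter at most $\Delta$. For radius $r$, these bounds apply with $\Delta=2r$.
\end{theorem}

\begin{proof}
The table at time $t$ contains every tuple $(b_{t-\Delta+2},\ldots,b_t)$ that ends a prompt sequence. With each tuple we store the largest possible preceding term $b_{t-\Delta+1}$. This loses nothing, since increasing that term only removes events from window $t+1$. By Lemma~\ref{lem:prompt}, the table gives $m_t$. At time $0$, the term $b_0$ ranges over the lengths of the prefixes covered by $C_0$.

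Let $m'_t\le N$ be the largest index such that requests $m_t+1,\ldots,m'_t$ contain at most $k$ distinct points. Then $m_{t+1}\le m'_t$. Also $m'_t\le m_{t+\Delta}$, since all these requests can be served at time $t+\Delta$ after waiting. Every term needed to pass from $t$ to $t+1$ therefore lies in $[m_{t-2\Delta+2},m'_t]$. If this range has $R_t$ integers, telescoping gives $\sum_tR_t=O(N)$.

There are at most $R_t^{\Delta-1}$ tuples at time $t$. For each of them, the values $b_{t+1}\ge b_t$ that keep window $t+1$ at width at most $k$ form an interval. Find its upper end by binary search, and discard the values below $m_{t-\Delta+2}$. Next, group the tuples by their last $\Delta-2$ entries. In each group, a sweep with a priority queue finds, for every $b_{t+1}$, the largest $b_{t-\Delta+2}$ whose interval contains it. This gives the next table in time $O(R_t^{\Delta-1}\log n)$, apart from the width computations. Altogether there are $O(N^{\Delta-1}\log n)$ such computations, and Lemma~\ref{lem:oracle} gives the first bound.

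On a tree, perform the binary searches for one $t$ in parallel, and write $R:=R_t$. Each round asks for the width at no more than $R^{\Delta-1}$ points $(b_{t-\Delta+1},\ldots,b_{t+1})$ of a grid with side $R$ and dimension $\Delta+1$. We order these queries by the folklore method known as Mo's algorithm. To any grid point, monotone or not, assign for each time $u$ of the window the events $(x_j,u)$ with $b_{u-1}<j\le b_u$. A unit step in the grid changes at most two events.

Divide the grid into $O(R^{\Delta-1})$ cubes of side $\lceil R^{2/(\Delta+1)}\rceil$. Traverse them so that consecutive cubes are adjacent, visiting the query points in each. This takes $O(R^{\Delta-1+2/(\Delta+1)})$ unit steps, each of constant cost by Lemma~\ref{lem:oracle}. Start and finish at a point with equal coordinates, where there are no request events. Measuring times from the start of the window lets us reuse the structure for all $t$. Initial events occur in only $\Delta$ windows and cost $O(k)$ in total. Summing over the rounds and over $t$ gives the second bound.
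\end{proof}

\begin{corollary}\label{cor:xnlp}
\prob{} on unweighted trees is XNLP-complete when parameterized by the radius.
\end{corollary}

\begin{proof}
Hardness is Theorem~\ref{thm:xnlp}. For membership, put $\Delta=2r$ and guess $b_0,b_1,\ldots$ up to time $\min(L,\Delta N)$, keeping only the last $\Delta+1$ terms. Check each window by evaluating~\eqref{eq:tree} in depth-first order, and accept if the last term is $N$. This uses polynomial time and $O(\Delta^2\log n)$ space.
\end{proof}

\begin{corollary}
Let $\mathcal G$ be a class of unweighted graphs closed under induced subgraphs. On its connected members, \prob{} is polynomial if $\mathcal G$ excludes some path, and NP-complete otherwise.
\end{corollary}

\begin{proof}
Shortest paths are induced. If some path is excluded, the diameter is therefore bounded, and Theorem~\ref{thm:alg} applies. Otherwise $\mathcal G$ contains all paths, where hardness is known~\cite{lom2}. For completeness, we adapt the \textsc{Vertex Cover} reduction of~\cite{lom}.

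Let $K\ge1$ be the permitted size of the cover, and put $L:=2K+1$. For each edge $uv$, place three resources at one point of a long path. The two points at distances $K$ and $K+1$ to the left form a pair of $u$. The corresponding points to the right form a pair of $v$. The first request lies at distance $K+1$ from one additional resource. All these groups are more than $L$ apart. Then, for each vertex in turn, request the outer points of all its pairs and afterwards their inner points.

Given a cover, use the first step to occupy, for each edge, the outer point of a covering endpoint's pair and both points of the other pair. Each cover vertex then costs at most one more unit. Conversely, at most $K$ units remain after the first request, so no resource serves both pairs of an edge. One of these pairs is thus served by a single resource, which costs a unit during the requests of its vertex. These vertices form a cover of size at most $K$.
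\end{proof}

\section{Conclusion}

The polynomial case of a universal vertex extends to unweighted graphs of every fixed radius. Unless $\mathrm P=\mathrm{NP}$, it extends to no hereditary class of unbounded radius. The price is an exponent that must grow with the radius, already on trees, unless $\mathrm{FPT}=\mathrm{W}[1]$. If exhaustive search is essentially optimal for Orthogonal Vectors, then for $r\ge4$ the best exponent lies between $2r-1$ and $2r-1+\frac{2}{2r+1}$ on trees, and between $2r-1$ and $2r$ on general graphs. These two gaps remain open, as do the best exponents for radius two and three.

\begin{thebibliography}{99}
\bibitem{lom} O.~Lomachenko. On the offline version of the time-optimal $k$-server problem. arXiv:2609.25180, 2026.
\bibitem{lom2} O.~Lomachenko. Hardness of the offline time-optimal $k$-server problem. \emph{Discrete Appl. Math.} 397 (2027), 316--323. Results quoted as stated in~\cite{feldman}.
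\bibitem{feldman} R.~Feldman. The Stearns--Hunt barrier for the exact time-optimal $k$-server problem on weighted stars. arXiv:2612.13201, 2026.
\bibitem{kt} E.~Koutsoupias and D.~S. Taylor. The CNN problem and other $k$-server variants. \emph{Theoret. Comput. Sci.} 324 (2004), 347--359.
\bibitem{frei} F.~Frei, D.~Komm, M.~Stocker and P.~Whittington. Time-optimal $k$-server. \emph{ISAAC 2025}, LIPIcs 359, 32:1--32:17.
\bibitem{chrobak} M.~Chrobak, H.~Karloff, T.~Payne and S.~Vishwanathan. New results on server problems. \emph{SIAM J. Discrete Math.} 4 (1991), 172--181.
\bibitem{mit} MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026. Cited after~\cite{feldman}.
\bibitem{df} G.~B. Dantzig and D.~R. Fulkerson. Minimizing the number of tankers to meet a fixed schedule. \emph{Naval Res. Logist. Quart.} 1 (1954), 217--222.
\bibitem{dilworth} R.~P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51 (1950), 161--166.
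\bibitem{williams} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348 (2005), 357--365.
\bibitem{pw} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. \emph{SODA 2010}.
\bibitem{sh} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Math. Systems Theory} 23 (1990), 209--225.
\bibitem{bgns} H.~L. Bodlaender, C.~Groenland, J.~Nederlof and C.~M.~F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. \emph{FOCS 2021}.
\bibitem{fulkerson} D.~R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. \emph{Proc. Amer. Math. Soc.} 7 (1956), 701--702.
\bibitem{flow} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, S.~Sachdeva and A.~Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. \emph{FOCS 2023}.
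\end{thebibliography}
\end{document}
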